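# The Depth of Stacked Partial Trace Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Stacked partial trace regression alternates completely positive maps with a rectification of eigenvalues. It has no biases and never subtracts, and its commutative version produces only convex nondecreasing functions. We ask how many layers it needs to fit a given target when widths and Kraus ranks are unlimited. For every continuous positive definite target, the answer is governed by two numbers: the contrast $R$ between its largest and smallest values, and the least exponent $D$ for which its commutator modulus of continuity is at most about $t(\log\log 1/t)^D$. Up to lower-order terms, the depth lies between $\max(R,D)$ and $R+D$. Hence the model is universal, no fixed depth is, and the targets of bounded depth have an exact description. A Boolean function with labels in ratio $R$ needs $(1+o(1))(R+\log Q/\log\log\log Q)$ layers, where $Q$ is its quantum query complexity.

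## 1. Introduction

**Stacked partial trace regression.** Kadri et al. (2020) predict a matrix from a matrix with a completely positive map
$$\Phi(X)=\sum_{j=1}^r A_jXA_j^\top. \tag{1}$$
They also suggest composing several such maps, with the eigenvalue rectifier of Huang and Van Gool (2017) in between. A second map improves their matrix completion results, but they note that no theory supports it. We ask what depth provides. Given a target, how many layers are needed to fit it?

**Earlier work.** Related results suggest that the model is weak. With diagonal hidden matrices it is a ReLU network with nonnegative weights, which is convex and nondecreasing at every depth (Amos et al., 2017; Wang et al., 2023). With Kraus rank one and semi-orthogonal weights, the stack collapses to a single rectifier (Oswald and Massart, 2026). For a different matrix architecture, with signed weights and arbitrary polynomial activations, Nguyen et al. (2026) find the exact depth of nested anticommutators. We know of no approximation theorem or depth bound for stacks of maps (1).

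Our starting point is that the matrix absolute value is not Lipschitz in operator norm (Kato, 1973). Its sharp modulus of continuity has order $t\log\log(1/t)$ (Aleksandrov and Peller, 2011). We show that this defect, compounded over layers, accounts for how rough a function the model can fit.

**Contributions.** i) We determine the depth of every continuous positive definite target within a factor of two, up to lower-order terms. The bounds are asymptotically equal when either $R$ or $D$ dominates, and they do not depend on the dimensions. ii) We deduce universality and characterize the targets of bounded depth. iii) We show that sixteen layers produce every commutator Lipschitz map, up to an absolute scale factor and a shift. iv) For Boolean functions, we find the depth asymptotically in terms of quantum query complexity.

## 2. Depth of the Stacked Model

### 2.1 Notations, Block Matrices and Commutators

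**Notations.** Matrices are real unless stated otherwise. Scalar functions act on symmetric matrices through their eigenvalues. Inputs range over a compact set $\mathcal K\subset\mathbb S_p$ of positive definite matrices, rescaled so that
$$\kappa^{-1}I\preceq X\preceq I\qquad(X\in\mathcal K).$$

| Symbol | Meaning |
|---|---|
| $\mathbb S_n$ | symmetric $n\times n$ matrices |
| $\lVert\cdot\rVert$, $\lVert\cdot\rVert_\infty$ | operator norm, and its supremum over $\mathcal K$ |
| $x_+$ | $\max(x,0)$ |
| $C$, $c$ | positive absolute constants that may change between occurrences |
| $\lambda(t)$ | $\log_2\log_2(16/t)$ for $0<t\le1$, and $2$ for $t\ge1$ |

The function $\lambda$ is nonincreasing, and $\lambda(\sqrt t)\ge\lambda(t)/2$.

The Thompson distance between positive semidefinite (PSD) matrices is
$$d(A,B)=\inf\{t\ge0: e^{-t}B\preceq A\preceq e^tB\}.$$
Maps (1) do not increase it, and $\|A-B\|\le d(A,B)\max(\|A\|,\|B\|)$.

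**Block matrices.** A *list* is a finite sequence $X_1,\dots,X_l$ in $\mathcal K$, with repetitions allowed. For a matrix-valued map $G$ on $\mathcal K$, put $\mathbf G=\bigoplus_iG(X_i)$. In particular $\mathbf X=\bigoplus_iX_i$. An $l\times l$ matrix $M$ acts on block matrices as $M\otimes I$, so that
$$[M,\mathbf G]_{ij}=M_{ij}\big(G(X_j)-G(X_i)\big).$$
This commutator vanishes on constant maps and obeys the Leibniz rule.

### 2.2 Model

Let $\Gamma(Z)=\max(Z,1)$ be the eigenvalue rectifier. Any other positive threshold gives the same model after rescaling.

**Definition 1** (Depth). A network with $L$ layers is a map
$$N=\Phi_{L+1}\circ\Gamma\circ\Phi_L\circ\dots\circ\Gamma\circ\Phi_1,$$
where the $\Phi_k$ have the form (1), with any dimensions and Kraus ranks. Let $\mathcal N_L$ be the set of uniform limits on $\mathcal K$ of such networks. The *depth* $L(F)$ is the least $L$ with $F\in\mathcal N_L$, or $\infty$ if there is none.

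If $\mathcal K$ is a training sample, $L(F)$ is the least number of layers for which the training error has infimum zero.

**Definition 2** (Contrast). Let $F:\mathcal K\to\mathbb S_q$ be continuous with positive definite values. Its *contrast* is the least $R$ such that $B\preceq F\preceq RB$ on $\mathcal K$ for some constant $B\succ0$.

An invertible congruence does not change depth, so we normalize targets to satisfy $R^{-1}I\preceq F\preceq I$.

### 2.3 Commutator Modulus, Depth Bounds

**Definition 3** (Roughness). Taking the supremum over all lists and all $M$, let
$$\Omega_F(t)=\sup\{\|[M,\mathbf F]\|:\ \|M\|\le1,\ \|[M,\mathbf X]\|\le t\},\qquad \Lambda(F)=\sup_{t>0}\Omega_F(t)/t.$$
The *roughness* of a normalized target is the least $D\in[0,\infty]$ such that
$$\Omega_F(t)\le t\,\lambda(t)^D\qquad(0<t\le1).$$

For $p=q=1$, $\Omega_F$ is the matrix version of the commutator modulus studied by Aleksandrov and Peller (2011). The seminorm $\Lambda$ is the best constant in $\|[M,\mathbf F]\|\le\Lambda\|[M,\mathbf X]\|$. It is closely related to the relative $\gamma_2$-norm of Belovs (2015).

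**Obstructions.** One layer can separate two matrices only by a limited amount.

**Lemma 1.** There is an absolute $C_1\ge1$ such that, for PSD matrices with $d(A,B)\le t$,
$$d(\Gamma(A),\Gamma(B))\le\min\{C_1t\lambda(t),\ \log(e^t+1)\}.$$

**Constructions.** We encode a signed quantity by two positive ones. For $L\ge1$, let
$$\mathcal G_L=\{G:\ I+G\in\mathcal N_L\text{ and }I-G\in\mathcal N_L\}.$$
The next lemma shows that a gain of order $\lambda$ per layer can be achieved exactly, for any small signal.

**Lemma 2.** There are absolute constants $c_*>0$ and $s_*\in(0,1)$, with $c_*\lambda(s_*)\ge2$, such that for $0<s\le s_*$ and every integer $k\ge1$,
$$G\in(c_*\lambda(s))^k\,\mathcal G_L\ \text{ and }\ \|G\|_\infty\le s\quad\Longrightarrow\quad G\in\mathcal G_{L+k+3}.$$

**Lemma 3.** If $G:\mathcal K\to\mathbb S_q$ satisfies $\|G\|_\infty\le1$ and $\Lambda(G)\le1$, then $G\in C\,\mathcal G_{16}$.

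These lemmas lead to the main result. Write $\epsilon(x)=C(x+16)/\log\log(x+16)$, with $C$ sufficiently large.

**Theorem 4.** Let $F$ be a normalized target with contrast $R$ and roughness $D$. If $D=\infty$, then $L(F)=\infty$. Otherwise,
$$\max\{R-\kappa,\ D-\epsilon(D)-\log_2\kappa\}\ \le\ L(F)\ \le\ R+D+C\sqrt R+\epsilon(D).$$

Lemmas 1–3 and Theorem 4 are proved in the Supplementary Material.

**Corollary 5.**

1. Every continuous positive definite target is a uniform limit of networks, even if all Kraus ranks are at most two.
2. If $\mathcal K$ has at least two points, no fixed depth suffices for all targets.
3. A target has finite depth if and only if $\Omega_F(t)=O\big(t(\log\log 1/t)^k\big)$ as $t\to0$, for some $k$.

**Proof.** Items 2 and 3 follow directly from Theorem 4. Each coordinate of $X$ has $\Lambda\le1$. By the Leibniz rule, polynomial targets have finite $\Lambda$, hence finite depth, and they are dense.

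To reduce the rank, note that (1) with $r\le2^k$ is a composition of $k$ doublings $Z\mapsto Z\oplus Z$ and one congruence. Each doubling has Kraus rank two. After rescaling the input, all doubled matrices are $\succeq I$, so the inserted rectifiers leave them unchanged. ∎

### 2.4 Application to Boolean Functions

Let $f$ be a nonconstant Boolean function on a subset of $\{0,1\}^p$, with bounded-error quantum query complexity $Q$. Encode $x$ as $X_x=\frac12\operatorname{diag}(1+x_1,\dots,1+x_p)$. For $R\ge2$, set $F(X_x)=1$ if $f(x)=1$, and $F(X_x)=1/R$ otherwise. Define the increasing function
$$\Psi(u)=\frac{\log u}{\log\lambda(1/u)}\quad(u\ge1),\qquad\text{so that}\quad\Psi(u)\sim\frac{\log u}{\log\log\log u}.$$

**Theorem 6.** Uniformly in $p$ and $f$, as $R+Q\to\infty$,
$$L(F)=(1+o(1))\big(R+\Psi(Q)\big).$$

## 3. Examples

**A decreasing map.** Two layers approximate $x\mapsto13-x$ on any compact subset of $(0,1]$ (Lemma 9 below), although every linear map in the network preserves order.

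**Smooth and rough targets.** Take $p=q=1$ and $\mathcal K=[\frac12,1]$. Functions of class $C^{1+\alpha}$, $\alpha>0$, are commutator Lipschitz (Aleksandrov and Peller, 2016). Positive ones therefore have finite depth, and greater accuracy costs only width. For $F(x)=\frac12(1+\sqrt{2x-1})$, a list of two points gives $\Omega_F(t)\ge\sqrt{t/2}$ when $t\le\frac12$. Its depth must grow without bound as the error tends to zero.

**OR and parity.** On $p$ bits, $Q=\Theta(\sqrt p)$ for OR and $Q=\Theta(p)$ for parity (Beals et al., 2001). For fixed $R$, parity needs $(1+o(1))\log p/\log\log\log p$ layers, and OR needs asymptotically half as many. Grover's speed-up thus appears in the depth of a classical regression model.

## 4. Conclusion

Noncommutativity makes stacked partial trace regression universal. Each layer adds about one unit of contrast, or one factor $\log\log(1/t)$ to the commutator modulus, and width cannot replace either. These results concern expressivity only. We do not bound the widths or weights in the constructions, and we make no claim about training. For general targets with $R$ comparable to $D$, our bounds still differ by a factor of up to two.

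## Supplementary Material

We use two known results.

**Theorem 7** (Wittstock, Paulsen; see Paulsen, 2002, Theorems 8.2 and 8.4). A completely contractive linear map from a subspace of $\mathbb M_a(\mathbb C)$ to $\mathbb M_b(\mathbb C)$ has the form $Z\mapsto U^*(I_n\otimes Z)V$, with $\|U\|,\|V\|\le1$.

The second is a form of a Schur multiplier estimate of Aleksandrov and Peller (2011, §4). We include a short proof.

**Lemma 8.** Let $0<\tau\le1$, and let $A,A'$ be symmetric with spectra in $[\tau,16]$. If $AZ+ZA'=AP+P'A'$, then $\|Z\|\le C\lambda(\tau)(\|P\|+\|P'\|)$.

**Proof.** Work in eigenbases, with eigenvalues $\tau e^{u_j}$ and $\tau e^{u'_k}$. Then
$$2Z_{jk}=(P+P')_{jk}+\tanh\Big(\frac{u_j-u'_k}2\Big)(P-P')_{jk},\qquad \tanh\frac u2=2\int_0^\infty\frac{\sin\xi u}{\sinh\pi\xi}\,d\xi.$$
By the addition formula, entrywise multiplication by $\sin\xi(u_j-u'_k)$ has norm at most $2\min\{1,\xi\log(16/\tau)\}$. Integrating gives the claim. ∎

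### A. Proof of Lemma 1

We have $\Gamma(A)\preceq I+A\preceq I+e^tB\preceq(1+e^t)\Gamma(B)$, and symmetrically. This proves the second bound, and also the first when $t\ge1$.

Let $t\le1$. We first recall why symmetric contractions with $\|P-P'\|\le t$ satisfy
$$\big\||P|-|P'|\big\|\le Ct\lambda(t). \tag{2}$$
The matrices $S=(P^2+t^2I)^{1/2}$ and $S'=(P'^2+t^2I)^{1/2}$ are within $t$ of $|P|$ and $|P'|$. Moreover,
$$S(S-S')+(S-S')S'=P(P-P')+(P-P')P'.$$
Since $\|S^{-1}P\|$ and $\|P'S'^{-1}\|$ are at most one, Lemma 8 gives (2).

The contractions $(I+A)^{-1}$ and $(I+B)^{-1}$ are within $t$ in Thompson distance, hence in norm. For $y=(1+x)^{-1}$ with $x\ge0$,
$$(1-x)_+=(2-1/y)_+=\int_{1/2}^1(y-s)_+\,d\mu(s),$$
where $\mu$ is a fixed finite signed measure. By (2), $\|(I-A)_+-(I-B)_+\|\le\eta:=Ct\lambda(t)$. Therefore
$$\Gamma(A)=A+(I-A)_+\preceq e^tB+(I-B)_++\eta I\preceq(e^t+\eta)\Gamma(B).$$
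The symmetric inequality gives distance at most $t+\eta$. ∎

By iteration, every network $N$ with $L$ layers satisfies
$$d(A,B)\le t\quad\Longrightarrow\quad d(N(A),N(B))\le t\,(C_1\lambda(t))^L. \tag{3}$$

**Finite sets suffice.** By (3), networks with $L$ layers are uniformly equicontinuous on $\mathcal K$ for $d$. A network close to a continuous map on a sufficiently fine finite net is therefore close to it everywhere. So a continuous map belongs to $\mathcal N_L$ as soon as all its finite restrictions do. Restriction does not increase $\Omega$. We may thus assume that $\mathcal K$ is finite in Lemma 3 and in the upper bound of Theorem 4.

### B. Proof of Lemma 2

**Closure rules.** For $L\ge1$, the class $\mathcal N_L$ is a closed convex cone, stable under direct sums and maps (1). It contains the PSD constants, since $\Gamma(0)=I$. It contains $\mathcal N_{L-1}$, since $\Gamma(sZ)/s\to Z$ as $s\to\infty$. If $Z\in\mathcal N_L$ and $\vartheta\ge0$, then $\max(Z,\vartheta)\in\mathcal N_{L+1}$.

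Consequently $\mathcal G_L$ is closed, convex and symmetric, and it contains the constant symmetric contractions. It is stable under direct sums and under $G\mapsto V^\top GV$ for $\|V\|\le1$. Diagonalizing $B$ shows that it is also stable under $G\mapsto B\otimes G$ for symmetric contractions $B$.

For a Lipschitz function on an interval, put $\|\varphi\|_*=\sup|\varphi'|+\operatorname{Var}(\varphi')$. The product rule gives $\|\varphi\circ\psi\|_*\le\|\varphi\|_*\|\psi\|_*$ when $\psi$ is strictly monotone.

**Lemma 9.** Let $L\ge1$.

(a) Suppose that $Z,W\in\mathcal N_L$ commute at every input and that $Z+W\succ0$. Then, for $\vartheta>0$,
$$Z+\big(\vartheta I-ZW(Z+W)^{-1}\big)_+\in\mathcal N_{L+1}.$$

(b) If $I+G\in\mathcal N_L$ and $\|G\|_\infty\le1$, then $G\in13\,\mathcal G_{L+2}$.

(c) Let $G\in a\,\mathcal G_L$ have its spectra in a closed interval $J\subset[-a,a]$, and let $\varphi$ vanish somewhere on $J$. Then $\varphi(G)\in Ca\|\varphi\|_*\,\mathcal G_{L+3}$.

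**Proof.** (a) The map
$$P_\mu=\begin{pmatrix}Z&\mu Z\\ \mu Z&\mu^2(Z+W)\end{pmatrix}$$
belongs to $\mathcal N_L$. Diagonalize $Z$ and $W$ together, with joint eigenvalues $(z,w)$. As $\mu\to\infty$, the larger eigenvalue of each $2\times2$ block tends to infinity. The smaller tends to $zw/(z+w)$, and its eigenvector tends to $e_1$. These limits are uniform on $\mathcal K$. Hence the upper left block of $\max(P_\mu,\vartheta)=P_\mu+(\vartheta I-P_\mu)_+$ converges to the stated map.

(b) On $[0,2]$, the convex function $\varphi(x)=8/(6-x)-1$ satisfies
$$\varphi(x)=\tfrac29x+\int_0^2\max(x,s)\,\varphi''(s)\,ds.$$
So $W=\varphi(I+G)\in\mathcal N_{L+1}$. Applying (a) with $Z=I$ and $\vartheta=1$ gives
$$I+(I+W)^{-1}=(13I-G)/8\in\mathcal N_{L+2}.$$
Also $13I+G=12I+(I+G)\in\mathcal N_L$.

(c) For $s\in J$ we have $(G-sI)/(2a)\in\mathcal G_L$. One rectifier followed by (b) gives $(G-sI)_+\in26a\,\mathcal G_{L+3}$. Now write
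$$\varphi(x)=\varphi(\min J)+\int_J(x-s)_+\,d\mu(s),$$
where $|\mu|(J)\le\|\varphi\|_*$ and $|\varphi(\min J)|\le2a\|\varphi\|_*$. ∎

**An amplifier.** We use the classical triangular truncation example for the absolute value. Let $s$ be small, $n=\lfloor\frac14\log_2(1/s)\rfloor$, and $a_j=2^{-j}$ for $1\le j\le n$. Let $H$ be the $n\times n$ matrix with zero diagonal and $H_{jk}=1/(\pi(k-j))$ otherwise. Hilbert's inequality gives $\|H\|\le1$. Put
$$A=\operatorname{diag}(a_j)\oplus\operatorname{diag}(-a_j),\qquad B=\begin{pmatrix}0&H\\H^\top&0\end{pmatrix},\qquad h(x)=v^\top(A+xB)_+v,$$
where $v=(1,\dots,1)^\top/\sqrt{2n}$. The divided difference formula for the derivative of a matrix function yields
$$h'(0)=\frac1{\pi n}\sum_{j<k}\frac1{k-j}\,\frac{a_j-a_k}{a_j+a_k}\ \ge\ \frac{\log n-1}{3\pi}.$$

For $|x|\le2^{-n-1}$, write $h(x)$ as a Cauchy integral around the rectangle $[0,2]+i[-1,1]$. The resolvent has norm at most $2^{n+1}$ on its boundary, so $|h''(x)|\le C8^n$. Since $s\le16^{-n}$, the variation of $h'$ on $[-s,s]$ is at most one when $s$ is small.

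Set $g=(h-h(0))/(2+h(0))$. For all sufficiently small $s$, we have $g'\ge\gamma:=c_1\lambda(s)\ge1$ on $[-s,s]$, with $c_1$ absolute. Thus $\psi=g^{-1}$ maps $[-s,s]$ into itself, fixes $0$, and satisfies $\|\psi\|_*\le2/\gamma$.

Let $E\in\mathcal G_m$. Then $\frac12(A\otimes I+B\otimes E)\in\mathcal G_m$. Add $I$, rectify, compress by $v\otimes I$, and rescale. This gives $I+g(E)\in\mathcal N_{m+1}$. Taking $E=\psi(\pm Y)$ proves the rule
$$\|Y\|_\infty\le s\ \text{ and }\ \psi(Y),\psi(-Y)\in\mathcal G_m\quad\Longrightarrow\quad Y\in\mathcal G_{m+1}.$$

Applying this rule $k$ times, it suffices to prove $\chi(G)\in\mathcal G_{L+3}$ for every composition $\chi$ of $k$ maps $x\mapsto\psi(\pm x)$. Each has $\chi(0)=0$ and $\|\chi\|_*\le(2/\gamma)^k$. By Lemma 9(c),
$$\chi(G)\in C(2c_*/c_1)^k\,\mathcal G_{L+3}.$$
Choose $c_*$ so that this factor is at most one for all $k\ge1$. Then choose $s_*$ small enough for the preceding estimates and for $c_*\lambda(s_*)\ge2$. ∎

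### C. Proof of Lemma 3

Let $\mathcal K=\{X_1,\dots,X_l\}$. We first represent the target by a linear matrix pencil. The factorization in the proof is of the relative $\gamma_2$ type (Lee et al., 2011; Belovs, 2015). The passage to a pencil adapts the self-adjoint realization argument used, for example, by Agler et al. (2012).

**Lemma 10.** Let $F:\mathcal K\to\mathbb S_q$ satisfy $\|F\|_\infty\le\delta$, with $0<\delta\le1$. Suppose that either $0<t\le1$ and $\Omega_F(t)\le t$, or $t=0$ and $\Lambda(F)\le1$.

Then there are constant matrices $Y_0$ and $B$, and a symmetric pencil $T(X)=A-((J\otimes X)\oplus0)$, such that
$$F(X_i)=Y_0-B^\top W_i,\qquad B+T(X_i)W_i=E_i. \tag{4}$$
Here $Y_0,A,J$ are symmetric, and
$$\|Y_0\|\le2\delta,\quad\|B\|\le2\sqrt\delta,\quad\|A\|\le2,\quad\|J\|\le1,\quad\|W_i\|\le3,\quad\|E_i\|\le t.$$
For $\tau>0$ with $\tau\ge t$, the map $F_\tau=Y_0+B^\top T(T^2+\tau^2I)^{-1}B$ satisfies
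$$\|F-F_\tau\|_\infty\le16\tau,\qquad\Lambda(F_\tau)\le16. \tag{5}$$

**Proof.** Write $Y_i=F(X_i)$ and $O_{ij}=(X_i-X_j)\oplus t$. By homogeneity, the hypothesis says that
$$\|[M,\mathbf F]\|\le\max\{\|[M,\mathbf X]\|,\ t\|M\|\}$$
for every list and every $M$. This extends to complex $M$ by realifying $M$ and doubling the list. Because repetitions are allowed, the map
$$(M_{ij}O_{ij})_{ij}\longmapsto(M_{ij}(Y_i-Y_j))_{ij}$$
is well defined and completely contractive.

Apply Theorem 7, take $M$ to be the $(i,j)$ matrix unit, and read off the $(i,j)$ block. Stacking real and imaginary parts gives real contractions $\binom{U_i}{P_i}$ and $\binom{V_i}{P'_i}$ with
$$Y_i-Y_j=U_i^\top\big(I_n\otimes(X_i-X_j)\big)V_j+tP_i^\top P'_j.$$
Exchange $i$ and $j$, transpose, and take half the difference of the two identities. With $Z_i=\frac1{\sqrt2}\binom{U_i}{V_i}$ and $J=\left(\begin{smallmatrix}0&I_n\\I_n&0\end{smallmatrix}\right)$, this gives
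$$Y_i-Y_j=Z_i^\top\big(J\otimes(X_i-X_j)\big)Z_j+\tfrac t2\big(P_i^\top P'_j-P_i'^\top P_j\big).$$
Equivalently, $a_i^\top b_j=b_i^\top a_j$, where
$$a_i=\begin{pmatrix}\sqrt\delta\,I_q\\Z_i\\P_i\end{pmatrix},\qquad b_i=\begin{pmatrix}-Y_i/\sqrt\delta\\(J\otimes X_i)Z_i\\-\frac t2P'_i\end{pmatrix}.$$

Let $\Pi$ project onto the span of the columns of all the matrices $\binom{a_i}{b_i}$. Let $\Sigma$ be the contraction $\binom uw\mapsto\binom w0$. The preceding identity says that $\Pi\Sigma\Pi$ is symmetric. Hence
$$H=\Sigma\Pi+\Pi\Sigma^\top(I-\Pi)$$
is symmetric, has norm at most two, and satisfies $H\binom{a_i}{b_i}=\binom{b_i}0$.

Split off the first $q$ coordinates, writing $H=\left(\begin{smallmatrix}H_{00}&H_{10}^\top\\H_{10}&A\end{smallmatrix}\right)$. Then (4) and the stated bounds hold with
$$Y_0=-\delta H_{00},\qquad B=\sqrt\delta\,H_{10},\qquad W_i=\begin{pmatrix}Z_i\\P_i\\b_i\end{pmatrix},\qquad E_i=\begin{pmatrix}0\\-\frac t2P'_i\\0\end{pmatrix}.$$

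For (5), drop the index $i$ and put $S=(T^2+\tau^2I)^{1/2}$. From (4),
$$\|S^{-1}B\|\le4,\qquad F_\tau-F=(S^{-1}B)^\top S^{-1}(TE+\tau^2W).$$
The factor $S^{-1}(TE+\tau^2W)$ has norm at most $4\tau$, which proves the first bound. Next, $F_\tau-Y_0$ is the real part of $B^\top(T-i\tau I)^{-1}B$. The commutator of this map with $M$ is
$$-\mathbf B^\top(\mathbf T-i\tau I)^{-1}[M,\mathbf T](\mathbf T-i\tau I)^{-1}\mathbf B,$$
whose norm is at most $16\|[M,\mathbf X]\|$. ∎

We now prove Lemma 3 by successive corrections. Set
$$\mathcal B_\delta=\{F:\mathcal K\to\mathbb S_q:\ \Lambda(F)\le1,\ \|F\|_\infty\le\delta\},\qquad\mathcal B=\operatorname{conv}\bigcup_{0<\delta\le1}\lambda(\delta)\mathcal B_\delta.$$
The set $\mathcal B$ is uniformly bounded. It suffices to show that
$$\mathcal B\subset C\mathcal G_{16}+\tfrac12\mathcal B, \tag{6}$$
because iteration then gives $\mathcal B\subset2C\mathcal G_{16}$.

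Fix $F\in\mathcal B_\delta$ and put $n=\lambda(\delta)$. Apply Lemma 10 with $t=0$, and choose $\tau$ so that $\lambda(\tau)=68n$. By (5), $F-F_\tau\in17\mathcal B_\tau$. Hence
$$n(F-F_\tau)\in\tfrac14\mathcal B. \tag{7}$$

**Step 1: an approximation that networks can compute.** Define
$$S^\pm=(4T^2+3\tau^2I)^{1/2}\pm T,\qquad S^\pm_\theta=\big((S^\pm)^2+\theta BB^\top\big)^{1/2},\qquad H^\pm_\theta=B^\top(S^\pm_\theta)^{-1}B$$
for $0\le\theta\le1$. Since $S^+S^-=3(T^2+\tau^2I)$,
$$F_\tau=Y_0+\tfrac32(H_0^--H_0^+).$$

Fix a sign and omit it. The scalar inequality $\sqrt{4x^2+3\tau^2}-|x|\ge\max(|x|,\tau)$ and the bound $\|T\|\le3$ show that $S_\theta$ has its spectrum in $[\tau,16]$. Since $B=-TW$ and $S_\theta^2\succeq S^2$, they also show that $V_\theta=S_\theta^{-1}B$ has norm at most three.

Lemma 9(b) gives $X\in13\mathcal G_3$, so $T\in C\mathcal G_3$. Lemma 9(c) then gives $S\in C\mathcal G_6$. For $K=(\sqrt\theta B\ \ S)$, it follows that
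$$\left|\begin{pmatrix}0&K^\top\\K&0\end{pmatrix}\right|\in C\mathcal G_9.$$
One diagonal block of this matrix is $(K^\top K)^{1/2}=K^\top S_\theta^{-1}K$, whose upper left block is $\theta H_\theta$. Thus
$$\theta H_\theta\in C\mathcal G_9,\qquad\|H_\theta\|_\infty\le6\sqrt\delta. \tag{8}$$

**Step 2: the error is small in the seminorm $\Lambda$.** Put $P=S_\theta^{-1}S-I$, so that $V_\theta=(I+P)V_0$. Direct multiplication gives
$$S_\theta P+PS=-\theta V_\theta V_0^\top S.$$
By Lemma 8, $\|P\|\le C\theta n$. In particular, $\|H_\theta-H_0\|_\infty\le C\theta n\sqrt\delta$.

Fix a list and $M$, and write $\Delta=[M,\mathbf S]$ and $\Delta_\theta=[M,\mathbf S_\theta]$. The matrix $N=(4T^2+3\tau^2I)^{1/2}$ satisfies
$$\mathbf N[M,\mathbf N]+[M,\mathbf N]\mathbf N=4\big(\mathbf T[M,\mathbf T]+[M,\mathbf T]\mathbf T\big).$$
Lemma 8 therefore gives $\|\Delta\|\le Cn\|[M,\mathbf X]\|$.

Because $B$ is constant, $\mathbf S_\theta\Delta_\theta+\Delta_\theta\mathbf S_\theta=\mathbf S\Delta+\Delta\mathbf S$. Using $S=S_\theta(I+P)=(I+P^\top)S_\theta$, we obtain
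$$\mathbf S_\theta(\Delta_\theta-\Delta)+(\Delta_\theta-\Delta)\mathbf S_\theta=\mathbf S_\theta\mathbf P\Delta+\Delta\mathbf P^\top\mathbf S_\theta.$$
A further use of Lemma 8 gives $\|\Delta_\theta-\Delta\|\le C\theta n^2\|\Delta\|$.

Finally, $[M,\mathbf H_\theta]=-\mathbf V_\theta^\top\Delta_\theta\mathbf V_\theta$, and $\|V_\theta-V_0\|\le C\theta n$. Hence $\Lambda(H_\theta-H_0)\le C\theta n^3$, and
$$H_\theta-H_0\in C\theta n^3\,\mathcal B_{\sqrt\delta}.$$

Take $\theta=cn^{-3}$ and $G=Y_0+\frac32(H_\theta^--H_\theta^+)$. For small enough $c$, we have $F_\tau-G\in\frac18\mathcal B_{\sqrt\delta}$. Since $\lambda(\sqrt\delta)\ge n/2$,
$$n(F_\tau-G)\in\tfrac14\mathcal B. \tag{9}$$

**Step 3: amplification.** By (8), $nG\in Cn^4\mathcal G_9$ and $\|nG\|_\infty\le Cn\sqrt\delta\le C\delta^{1/4}$. Put $s=s_*\delta^{1/4}$, so that $\lambda(s)\ge n/4$. Lemma 2 with $k=4$ applies to a small absolute multiple of $nG$. It gives $nG\in C\mathcal G_{16}$. Together with (7), (9) and convexity, this proves (6). ∎

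### D. Proof of Theorem 4

**Lower bound by contrast.** Suppose that a hidden state satisfies $B\preceq Z(X)\preceq KB$ on $\mathcal K$, with $B\succeq0$ constant. Maps (1) preserve this property with the same $K$. For the rectifier,
$$\frac{I+KB}{K+1}\preceq\frac{I+KZ}{K+1}\preceq\Gamma(Z)\preceq I+KB,$$
so $K$ increases by at most one. Initially $K=\kappa$. Along a sequence of networks converging to $F$, the final matrices $B$ are bounded. Passing to a subsequence gives $R\le\kappa+L(F)$.

**Lower bound by roughness.** Let $F\in\mathcal N_L$, $\|M\|\le1$ and $\|[M,\mathbf X]\|\le t$. Doubling the list and replacing $M$ by $\left(\begin{smallmatrix}0&M\\-M^\top&0\end{smallmatrix}\right)$ preserves these norms and $\|[M,\mathbf F]\|$. We may therefore assume that $M$ is skew-symmetric.

The matrix $U=(I+M)(I-M)^{-1}$ is orthogonal, and
$$[U,\mathbf G]=2(I-M)^{-1}[M,\mathbf G](I-M)^{-1}.$$
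The singular values of $I-M$ lie in $[1,\sqrt2]$, so
$$\|[M,\mathbf G]\|\le\|U\mathbf GU^\top-\mathbf G\|\le2\|[M,\mathbf G]\|. \tag{10}$$
In particular, $d(\mathbf X,U\mathbf XU^\top)\le2\kappa t$.

Given a network $N$, replace each Kraus operator $A_j$ by $I\otimes A_j$. The new network has the same number of layers. It maps $\mathbf X$ to $\mathbf N$ and $U\mathbf XU^\top$ to $U\mathbf NU^\top$. This is where complete positivity is used. Apply (3), let $N\to F$, and use (10) to get
$$\Omega_F(t)\le2\kappa t\,(C_1\lambda(t))^L.$$

Also $\Omega_F\le1$, since $\|F-I/2\|_\infty\le\frac12$. For $t\ge2^{-L}$, this gives $\Omega_F(t)\le t\lambda(t)^L$. For $t<2^{-L}$, use the displayed bound and $\lambda(t)\ge\log_2(L+4)$. Together these yield
$$D\le L+\epsilon(L)+\log_2\kappa.$$
So $D$ is finite. Since $\epsilon$ is increasing, the stated lower bound follows.

**Upper bound: a small copy of the target.** Assume that $\mathcal K$ is finite. We claim that
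$$\tfrac{s_*}4F\in\mathcal G_{L_1}\quad\text{with}\quad L_1\le D+\epsilon(D). \tag{11}$$
We may increase $D$ to a large absolute constant. For $m\ge0$, define $t_m$ by
$$\lambda(t_m)=n_m:=2^{m+1}\log_2D,\qquad\text{that is,}\quad t_m=16\cdot2^{-D^{2^{m+1}}}.$$
Apply (5) to $F/n_m^D$ with $\delta=1$ and $t=\tau=t_m$. This gives maps $F_m$ with
$$\|F-F_m\|_\infty\le16t_mn_m^D,\qquad\Lambda(F_m)\le16n_m^D.$$
For large $D$ we have $\|F_0\|_\infty\le2$, and $F_m\to F$. Put
$$G_0=2^{-\sqrt D-1}F_0,\quad s_0=2^{-\sqrt D},\qquad G_m=2^m(F_m-F_{m-1}),\quad s_m=\sqrt{t_{m-1}}\quad(m\ge1).$$
For large $D$, the following hold for every $m\ge0$:
$$\|G_m\|_\infty\le s_m\le s_*,\qquad\lambda(s_m)\ge n_m/4,\qquad\Lambda(G_m)\le32n_m^{D+1}.$$
For $m\ge1$, the first inequality follows from $m+7+D\log_2n_m\le\frac12D^{2^m}$.

Lemma 3 gives $G_m\in Cn_m^{D+1}\mathcal G_{16}$. Since $\log n_m\ge\log\log D$, there is one integer $k=D+O(D/\log\log D)$ such that
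$$(c_*n_m/4)^k\ge Cn_m^{D+1}\quad\text{for all }m.$$
By Lemma 2, every $G_m$ lies in $\mathcal G_{19+k}$. Applying Lemma 2 again, with $s=s_*$, gives $s_*F_0/2\in\mathcal G_{22+k+\lceil\sqrt D\rceil}$. Now
$$\frac{s_*}4F=\frac12\cdot\frac{s_*F_0}2+\frac{s_*}4\sum_{m\ge1}2^{-m}G_m.$$
The weights sum to at most one, which proves (11).

**Upper bound: restoring the contrast.** For $K>1$, put $\nu=K^{-1/2}$. On $[1,K]$, define
$$\sigma(z)=\frac{z\,\nu(K+1-z)}{z+\nu(K+1-z)},\qquad g_K(z)=z+\big(\sigma(1)-\sigma(z)\big)_+.$$
The function $\sigma$ is concave, with $\sigma'\ge-\nu$. So $g_K$ is convex, fixes $1$, and has slopes in $[1,1+\nu]$. It is a bijection onto $[1,K']$, with $\|g_K^{-1}\|_*\le1+\nu$, where
$$K'-K=\frac{\nu K}{1+\nu K}-\frac{\nu K}{K+\nu}.$$
This increment is continuous and positive for $K>1$, and it lies in $[1-2K^{-1/2},1]$.

Start from $K_0=1+s_*$, set $K_{j+1}=K_j'$, and let $k$ be the first index with $K_k\ge R$. A bounded number of steps reaches $16$, after which every increment is at least $\frac12$. Hence
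$$\sum_{j<k}K_j^{-1/2}\le C\sqrt R,\qquad k\le R+C\sqrt R.$$

Lemma 9(a), with $W=\nu((K+1)I-Z)$ and $\vartheta=\sigma(1)$, gives the following rule. If $Y$ has its spectra in $[1,K']$, then
$$g_K^{-1}(Y)\in\mathcal N_m\ \text{ and }\ (K+1)I-g_K^{-1}(Y)\in\mathcal N_m\quad\Longrightarrow\quad Y\in\mathcal N_{m+1}.$$
Both maps on the left have their spectra in $[1,K]$.

Apply the rule $k$ times, starting from $Y=RF$. It remains to produce $\chi(RF)$ for $2^k$ monotone bijections $\chi:[1,K_k]\to[1,K_0]$, each satisfying
$$\|\chi\|_*\le\prod_{j<k}(1+K_j^{-1/2})\le e^{C\sqrt R}.$$
By (11) and Lemma 9(c),
$$\chi(RF)-I\in CRe^{C\sqrt R}\,\mathcal G_{L_1+3}.$$
This map has norm at most $s_*$. Lemma 2 with $s=s_*$ places it in $\mathcal G_{L_2}$, with $L_2\le L_1+C\sqrt R$. Thus every $\chi(RF)$ lies in $\mathcal N_{L_2}$, and $F\in\mathcal N_{L_2+k}$. ∎

### E. Proof of Theorem 6

Let $\Delta_j(x,y)$ be the indicator of $x_j\ne y_j$, and let $\circ$ denote the entrywise product. The general adversary bound is
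$$\alpha=\max_{M_0\ne0}\frac{\|M_0\|}{\max_j\|M_0\circ\Delta_j\|}\ \ge1,$$
where $M_0$ ranges over real $f^{-1}(0)\times f^{-1}(1)$ matrices. It satisfies $c\alpha\le Q\le C\alpha$ (Høyer et al., 2007; Reichardt, 2011). Hence $\Psi(\alpha)=\Psi(Q)+O(1)$.

Repeating row or column labels does not increase $\alpha$. Indeed, take top singular vectors of $M_0$ and compress each group of equal labels onto the corresponding component. This preserves $\|M_0\|$ and does not increase any $\|M_0\circ\Delta_j\|$.

**Upper bound.** Order a list by the value of $f$. Then $[M,\mathbf F]$ consists of the two off-diagonal blocks of $M$, multiplied by $\pm(1-1/R)$. Also $x_j-y_j=(2x_j-1)\Delta_j(x,y)$, and row signs do not affect norms. So each of these blocks $M_0$, transposed if necessary, satisfies
$$\tfrac12\max_j\|M_0\circ\Delta_j\|\le\|[M,\mathbf X]\|.$$
It follows that $\Omega_F(t)\le\min(1,2\alpha t)$, and so $D\le\Psi(2\alpha)$. Theorem 4 gives the upper bound.

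**Lower bound.** Take an optimal $M_0$ of norm one. On the list of all inputs, put $M=\left(\begin{smallmatrix}0&M_0\\-M_0^\top&0\end{smallmatrix}\right)$ and $U=(I+M)(I-M)^{-1}$. Then $\|[M,\mathbf X]\|=1/(2\alpha)$. By (10) and $\kappa=2$,
$$d(\mathbf X,U\mathbf XU^\top)\le2/\alpha.$$

Let $u$ and $v$ be unit top left and right singular vectors of $M_0$, padded with zeros. On their span, $M^2=-I$, so $U=M$ there and $Uv=u$. Therefore $u^\top\mathbf Fu=1/R$ and $u^\top U\mathbf FU^\top u=1$, which gives
$$d(\mathbf F,U\mathbf FU^\top)\ge\log R>\tfrac12.$$

Suppose that $\alpha\ge4$, and put
$$k=\left\lfloor\frac{\log(\alpha/4)}{\log(C_1\lambda(2/\alpha))}\right\rfloor,$$
so that $k=(1-o(1))\Psi(\alpha)$ as $\alpha\to\infty$. Run the enlarged network of Section D on $\mathbf X$ and $U\mathbf XU^\top$. By (3), the two states are within distance $\frac12$ after at most $k$ layers. By Lemma 1, each later layer increases the exponential of their distance by at most one. Letting the networks converge to $F$ gives $L(F)>k$ and
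$$R\le e^{1/2}+L(F)-k.$$
If $\alpha<4$, use $L(F)\ge R-2$ from Theorem 4. In both cases, $L(F)\ge(1-o(1))(R+\Psi(Q))$ as $R+Q\to\infty$. ∎
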